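# Subadditivity of the likelihood and the choice of signs in Gaussian models under total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the edges of a totally positive ($\mathrm{MTP}_2$) Gaussian model can contribute more to the likelihood together than separately. They cannot: the maximized log-likelihood ratio against independence can be divided among the edges so that every submodel attains at least the sum of the shares of its edges. The proof rests on an inequality of Griffiths type, which says that when the variances are held fixed, every correlation is nondecreasing in every interaction.

We apply this to signed $\mathrm{MTP}_2$ models, whose estimation involves a search over $2^p$ sign patterns. One convex problem determines the optimal log-likelihood ratio up to the factor $\lfloor p^2/4\rfloor/\binom p2>1/2$, which is sharp for every $p$. A fixed list of fewer than $2p$ patterns always contains one that attains half of the optimum. In contrast, the spanning forest heuristic may attain only a fraction of order $1/p$, and guaranteeing more than $11/12$ is NP-hard.

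## 1. Introduction

A Gaussian distribution on $V=\{1,\dots,p\}$ is *multivariate totally positive of order two* ($\mathrm{MTP}_2$) when its concentration matrix $K=\Sigma^{-1}$ is an *M-matrix*, that is, positive definite with nonpositive off-diagonal entries. It is *signed* $\mathrm{MTP}_2$ when $DKD$ is an M-matrix for some *sign matrix* $D$, a diagonal matrix with entries $\pm1$ [14]. The signed class contains all Gaussian tree and latent tree models.

Slawski and Hein [21] showed that the maximum likelihood estimator (MLE) under $\mathrm{MTP}_2$ exists from two observations, and Soloff, Guntuboyina and Jordan [22] proved its consistency in high dimensions. Lauritzen, Uhler and Zwiernik [18] studied the graph of the estimate, the *ML graph*. For the signed model they proposed choosing $D$ along a maximum weight spanning forest of the absolute correlations. They proved that this choice is optimal when the correlation matrix is balanced, and gave an example where it is not optimal. We know of no guarantee for any method of choosing the signs on general data.

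Diminishing returns under total positivity are known for conditional variances, viewed as functions of a set of observed *variables* [15, 11]. Our concern is the likelihood as a function of a set of *edges*. The loss of likelihood from one particular way of removing edges, spectral sparsification, is bounded in [6].

By scale equivariance [18, Lemma 2.5] we may work with the sample correlation matrix $R$. We allow $R$ to be any symmetric matrix with unit diagonal and off-diagonal entries in $(-1,1)$, positive semidefinite or not. Let $P$ be the set of unordered pairs in $V$ and let $\ell(K;R)=\log\det K-\operatorname{tr}(RK)$. For $E\subseteq P$ put

$$
\Phi(R;E)=p+\max\{\ell(K;R):\ K\text{ an M-matrix with }K_e=0\text{ for }e\in P\setminus E\}. \tag{1.1}
$$

With $n$ observations, $n\Phi(R;E)$ is the likelihood ratio statistic of the $\mathrm{MTP}_2$ graphical model with edge set $E$ against independence. We write

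$$
\Phi(R)=\Phi(R;P),\qquad \Phi^\pm(R)=\max_D\Phi(DRD)
$$

for the full and the signed model. A single edge with correlation $r>0$ is worth $\varphi(r)=-\log(1-r^2)$.

In unconstrained Gaussian models, a set of edges can be worth arbitrarily more than its parts. Theorem 3.1 excludes this under $\mathrm{MTP}_2$. It gives *shares* $a_e\ge0$ such that

$$
\Phi(R)=\sum_{e\in P}a_e\qquad\text{and}\qquad \Phi(R;E)\ge\sum_{e\in E}a_e\quad\text{for all }E\subseteq P .
$$

Choosing signs amounts to choosing a submodel for the matrix $|R|$ of absolute correlations. This leads in Theorem 4.2 to the sharp bounds

$$
\frac{\lfloor p^2/4\rfloor}{\binom p2}\,\Phi(|R|)\;\le\;\Phi^\pm(R)\;\le\;\Phi(|R|).
$$

Nothing is assumed about sparsity, conditioning or the distribution of the data.

**Example 1.1.** Let $p=3$ and let all three correlations equal $-0.45$. Without sign constraints, each edge alone is worth $\varphi(0.45)\approx0.226$, whereas the three together are worth $-\log\det R\approx1.56$.

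The matrix $|R|$ is the inverse of an M-matrix, and $\Phi(|R|)=-\log\det|R|\approx0.554$. By symmetry each share is about $0.185$. Switching the sign of one variable makes two correlations positive, so the shares guarantee $\Phi^\pm(R)\ge0.369$. The true value is $2\varphi(0.45)\approx0.453$.

In Section 2 we prove the monotonicity theorem on which the other results depend. Section 3 constructs the shares and bounds them explicitly. Section 4 treats signed $\mathrm{MTP}_2$ models, giving first the guarantees and then their limits. Section 5 discusses what remains open.

## 2. Inverse M-matrices with fixed diagonal

Maximum likelihood estimates reproduce the observed variances. To compare submodels, we therefore study how $\Sigma$ responds to the off-diagonal entries of $K$ while the diagonal of $\Sigma$ stays fixed.

All matrices below are symmetric, apart from rectangular blocks. Inequalities between matrices or vectors are entrywise, $\circ$ is the entrywise product, and $\Sigma_{\cdot k}$ is the $k$th column of $\Sigma$. By the Schur product theorem, $\Sigma\circ\Sigma$ is positive definite whenever $\Sigma$ is. We use three standard facts [12, 13]:

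- inverse M-matrices are nonnegative;
- M-matrices and inverse M-matrices are each closed under taking principal submatrices;
- an inverse M-matrix with unit diagonal satisfies the path product inequality $\Sigma_{ij}\ge\Sigma_{ia}\Sigma_{aj}$.

**Lemma 2.1.** *For every $J$ with zero diagonal there is a unique diagonal matrix $\Delta$ such that $K(J):=\Delta-J$ is positive definite and $\Sigma(J):=K(J)^{-1}$ has unit diagonal. The map $J\mapsto\Sigma(J)$ is smooth.*

*Proof.* Consider $\operatorname{tr}K-\log\det K$ as a function of $\Delta$, where $K=\Delta-J$ is positive definite. It is strictly convex with compact sublevel sets, so it has exactly one critical point. Its gradient is $(1-\Sigma_{ii})_{i\in V}$ and its Hessian is $\Sigma\circ\Sigma$. Smoothness follows from the implicit function theorem. ∎

This is a mixed parametrization in the sense of Barndorff-Nielsen [3]. We call the entries $J_e=-K_e$ *interactions*. The $\mathrm{MTP}_2$ distributions with unit variances correspond to $J\ge0$.

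Put $\psi(r)=r/(1-r^2)=\varphi'(r)/2$. Let $J\ge0$, $e=ij$ and $B=V\setminus\{i,j\}$. The inverse of the $2\times2$ block of $\Sigma$ on $\{i,j\}$ is a Schur complement of $K$, and its off-diagonal entry gives

$$
\psi(\Sigma_e)=J_e+J_{iB}(K_{BB})^{-1}J_{Bj}\;\ge\;J_e. \tag{2.1}
$$

In particular, $J_e>0$ implies $\Sigma_e>0$. If the graph of $J$ is a forest containing $e$, then equality holds in (2.1), because the neighbours of $i$ and those of $j$ lie in different blocks of $K_{BB}$.

The next lemma is a polarized form of Chen's theorem [5] that the entrywise square of an inverse M-matrix is an inverse M-matrix. We give a direct proof.

**Lemma 2.2.** *If $\Sigma$ is an inverse M-matrix, then for all $k,l\in V$*

$$
d^{kl}:=(\Sigma\circ\Sigma)^{-1}(\Sigma_{\cdot k}\circ\Sigma_{\cdot l})\;\ge\;0 .
$$

*Proof.* We use induction on $p$, the case $p=1$ being trivial. Let $H=\Sigma\circ\Sigma$, fix $a\in V$ and put $B=V\setminus\{a\}$. From $\Sigma K=I$ we get $\Sigma_{Ba}=\Sigma_{BB}\,m$ with $m=-K_{Ba}/K_{aa}\ge0$. Therefore

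$$
H_{Ba}=\sum_{u,v\in B}m_um_v\;\Sigma_{Bu}\circ\Sigma_{Bv},
$$

and the induction hypothesis for $\Sigma_{BB}$ gives $\nu:=(H_{BB})^{-1}H_{Ba}\ge0$. By block inversion,

$$
d^{kl}_a=\frac{\Sigma_{ak}\Sigma_{al}-\sum_{b\in B}\nu_b\Sigma_{bk}\Sigma_{bl}}{H_{aa}-H_{aB}\nu},
$$

where the denominator is positive.

For every $u\in V$ we have $\sum_b\nu_b\Sigma_{bu}^2\le\Sigma_{au}^2$. Indeed, for $u\in B$ this holds with equality by the definition of $\nu$, and for $u=a$ it follows from positivity of the denominator. Since $\nu\ge0$ and $\Sigma\ge0$, the Cauchy–Schwarz inequality gives $\sum_b\nu_b\Sigma_{bk}\Sigma_{bl}\le\Sigma_{ak}\Sigma_{al}$. Hence $d^{kl}_a\ge0$. ∎

If the diagonal of $K$ were held fixed, monotonicity of $\Sigma$ in $J$ would be immediate from the Neumann series. With the variances held fixed, the diagonal of $K$ grows with $J$, and this pushes the covariances down. We now show that the second effect never exceeds the first.

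**Theorem 2.3.** *If $0\le J\le J'$, then $\Sigma(J)\le\Sigma(J')$.*

*Proof.* Fix $J\ge0$ and a pair $kl$, and let $c_a=\partial\Delta_{aa}/\partial J_{kl}$. Differentiating $\Sigma=K^{-1}$ gives

$$
\frac{\partial\Sigma_{ij}}{\partial J_{kl}}=\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}-\sum_{a}c_a\Sigma_{ia}\Sigma_{ja}. \tag{2.2}
$$

The left side vanishes for $i=j$, so

$$
\sum_ac_a\Sigma_{ia}^2=2\Sigma_{ik}\Sigma_{il}\qquad\text{for all }i\in V .
$$

Thus $c=2d^{kl}$, which is nonnegative by Lemma 2.2. The Cauchy–Schwarz inequality and the inequality of arithmetic and geometric means yield

$$
\sum_ac_a\Sigma_{ia}\Sigma_{ja}\;\le\;2\sqrt{\Sigma_{ik}\Sigma_{il}\,\Sigma_{jk}\Sigma_{jl}}\;\le\;\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}.
$$

So (2.2) is nonnegative, and we integrate along the segment from $J$ to $J'$. ∎

**Remark 2.4.** In statistical physics, $\Sigma(J)$ arises as the limit $N\to\infty$ of the $O(N)$ ferromagnet with couplings proportional to $J$ [17]. Theorem 2.3 is the second Griffiths inequality for pair correlations in this limit. The inequality is classical for $N=1,2$ [9, 7]. Sylvester [23] showed that the stronger inequality behind Ginibre's proof fails for $N\ge3$, although it holds for the apparent leading term at large $N$. See [1] for background and for a different asymptotic regime. We have not found Theorem 2.3 in this literature, and we make no claim about finite $N$.

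Along rays, the monotonicity can be made quantitative.

**Proposition 2.5.** *Let $J\ge0$, $J_e>0$ and $\sigma(t)=\Sigma_e(tJ)$. Then $\psi(\sigma(t))/t$ is nondecreasing for $t>0$.*

*Proof.* Write $e=ij$, $\Sigma=\Sigma(tJ)$ and $K=\Delta(t)-tJ$. Let $C=\Delta-t\Delta'$, with diagonal vector $c$. Then $tK'=K-C$, so $t\Sigma'=-\Sigma+\Sigma C\Sigma$. The diagonal of this identity reads $(\Sigma\circ\Sigma)c=\mathbf 1$. Consequently

$$
t\sigma'=-\sigma+c^\top(\Sigma_{\cdot i}\circ\Sigma_{\cdot j})=-\sigma+\sum_ad^{ij}_a .
$$

Adding rows $i$ and $j$ of the system $(\Sigma\circ\Sigma)d^{ij}=\Sigma_{\cdot i}\circ\Sigma_{\cdot j}$ gives

$$
\sum_ad^{ij}_a(\Sigma_{ia}^2+\Sigma_{ja}^2)=2\sigma .
$$

By the path product inequality, $\Sigma_{ia}^2+\Sigma_{ja}^2\le1+\Sigma_{ia}^2\Sigma_{ja}^2\le1+\sigma^2$. As $d^{ij}\ge0$, we obtain

$$
t\sigma'\;\ge\;-\sigma+\frac{2\sigma}{1+\sigma^2}=\frac{\psi(\sigma)}{\psi'(\sigma)},
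$$

which is the assertion. ∎

## 3. The likelihood of submodels under $\mathrm{MTP}_2$

We first check that (1.1) is well defined, as in [21, 18]. With $\rho=\max_e|R_e|<1$, every M-matrix satisfies

$$
\operatorname{tr}(RK)\ge(1-\rho)\operatorname{tr}K+\rho\,\mathbf 1^\top K\mathbf 1\ge(1-\rho)\operatorname{tr}K .
$$

Hence the strictly concave objective has compact superlevel sets and a unique maximizer $\hat K$.

Stationarity in the diagonal entries shows that $\hat K=K(\hat J)$ for some $\hat J\ge0$. Stationarity in the nonzero off-diagonal entries, together with (2.1), gives

$$
R_e=\Sigma_e(\hat J)>0\qquad\text{whenever }\hat J_e>0. \tag{3.1}
$$

### 3.1. A decomposition over the edges

Let $\Lambda(J)=p+\ell(K(J);R)$. The gradient of $\ell$ at $K(J)$ is $\Sigma(J)-R$, which has zero diagonal. Therefore $\partial\Lambda/\partial J_e=2\{R_e-\Sigma_e(J)\}$. Since $\Lambda(0)=0$,

$$
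\Lambda(J)=\sum_{e\in P}2J_e\int_0^1\{R_e-\Sigma_e(tJ)\}\,dt. \tag{3.2}
$$

For $J\ge0$ we define the *share* of $e$ by

$$
a_e(J)=2J_e\int_0^1\{\Sigma_e(J)-\Sigma_e(tJ)\}\,dt. \tag{3.3}
$$

Allocating a total by integrating its gradient along a ray is the method of Aumann and Shapley [2]. The argument below parallels Shapley's proof that convex games have a nonempty core [20]. Theorem 2.3 is what makes it applicable here.

**Theorem 3.1.** *Let $E_0\subseteq P$, let $K(\hat J)$ attain $\Phi(R;E_0)$, and put $a_e=a_e(\hat J)$. Then $a_e\ge0$, $a_e=0$ whenever $\hat J_e=0$, and*

$$
\Phi(R;E_0)=\sum_{e\in E_0}a_e,\qquad\qquad \Phi(R;E)\ge\sum_{e\in E}a_e\quad\text{for every }E\subseteq P .
$$

*Proof.* Nonnegativity follows from Theorem 2.3, and the equality follows from (3.1) and (3.2).

Let $\hat J^E$ agree with $\hat J$ on $E$ and vanish elsewhere. Then $K(\hat J^E)$ is feasible for $\Phi(R;E)$. Moreover $\Sigma(t\hat J^E)\le\Sigma(t\hat J)$ by Theorem 2.3. Hence, by (3.2) and (3.1),

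$$
\Phi(R;E)\ge\Lambda(\hat J^E)\ge\sum_{e\in E}2\hat J_e\int_0^1\{R_e-\Sigma_e(t\hat J)\}\,dt=\sum_{e\in E}a_e .\qquad∎
$$

It follows that the likelihood ratio is fractionally subadditive.

**Corollary 3.2.** *Let $E_1,\dots,E_m\subseteq P$ and $\theta_1,\dots,\theta_m\ge0$ satisfy $\sum_{k:\,e\in E_k}\theta_k\ge1$ for all $e\in E_0$. Then*

$$
\Phi(R;E_0)\le\sum_{k=1}^m\theta_k\,\Phi(R;E_k).
$$

*In particular, $\Phi(R;E_1\cup E_2)\le\Phi(R;E_1)+\Phi(R;E_2)$.*

*Proof.* By Theorem 3.1, the right side is at least $\sum_k\theta_k\sum_{e\in E_k}a_e\ge\sum_{e\in E_0}a_e$. ∎

**Remark 3.3.** Deleting edges from an M-matrix leaves an M-matrix [18, Proposition 6.1]. If we delete edges from the MLE and refit only the diagonal, the log-likelihood ratio becomes $\Lambda(\hat J^E)$. This set function is nondecreasing and submodular. Indeed, let $1_e$ denote the unit interaction on $e$. Restoring an edge $e\notin E$ gains

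$$
2\int_0^{\hat J_e}\{R_e-\Sigma_e(\hat J^E+s1_e)\}\,ds .
$$

By (3.1) and Theorem 2.3, this gain is nonnegative and nonincreasing in $E$.

### 3.2. Explicit bounds on the shares

The integral in (3.3) can be bounded by quantities read directly from the fitted model. For $J_e>0$ put $\lambda_e=J_e/\psi(\Sigma_e(J))$. By (2.1), $0<\lambda_e\le1$.

**Proposition 3.4.** *Let $J\ge0$ and $\Sigma=\Sigma(J)$. Then $\lambda_e\varphi(\Sigma_e)\le a_e(J)\le\varphi(\Sigma_e)$ whenever $J_e>0$. Consequently*

$$
\sum_{e:\,J_e>0}\lambda_e\varphi(\Sigma_e)\;\le\;-\log\det\Sigma\;\le\sum_{e:\,J_e>0}\varphi(\Sigma_e), \tag{3.4}
$$

*with equality throughout if the graph of $J$ is a forest.*

*Proof.* Let $\sigma(t)=\Sigma_e(tJ)$. Integration by parts gives $a_e(J)=\int_0^12tJ_e\,\sigma'(t)\,dt$. For $0<t\le1$, Proposition 2.5 and (2.1) give

$$
\lambda_e\,\psi(\sigma(t))\le tJ_e\le\psi(\sigma(t)).
$$

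We multiply by $2\sigma'(t)\ge0$ and integrate, using $\varphi'=2\psi$ and $\sigma(0)=0$. This proves the bounds on $a_e(J)$.

For (3.4), apply Theorem 3.1 with $R=\Sigma$ and $E_0=P$. Then $\hat J=J$ and $\Phi(R)=-\log\det\Sigma$. On a forest every $\lambda_e$ equals one. ∎

The upper bound in (3.4) says that the Bethe approximation underestimates the entropy. It is a Gaussian counterpart of a consequence of Ruozzi's theorem on binary log-supermodular models [19], as is the plain subadditivity in Corollary 3.2. Section 4 needs the stronger statement of Theorem 3.1.

**Corollary 3.5.** *We have $\Phi(R)\le\sum_{e:\,R_e>0}\varphi(R_e)$. If $T$ is a forest on whose edges $R$ is positive, then $\Phi(R)\ge\sum_{e\in T}\varphi(R_e)$.*

*Proof.* The first claim combines Theorem 3.1, Proposition 3.4 and (3.1). For the second, take $J_e=\psi(R_e)$ on $T$ and zero elsewhere. Equality in (2.1) gives $\Sigma_e(J)=R_e$ on $T$, so $\Lambda(J)=\sum_{e\in T}a_e(J)=\sum_{e\in T}\varphi(R_e)$. ∎

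We close this section with two examples that delimit Corollary 3.2. The first shows that its conclusion cannot be strengthened to submodularity.

**Example 3.6.** Let $p=4$, let all correlations equal $1/2$, and let $C=\{13,14,23,24\}$. The ordinary graphical model fits on $C$, on $C$ with one chord, and on $P$ are all $\mathrm{MTP}_2$. Their covariance matrices have determinants $(6\sqrt3-9)/4$, $1/3$ and $5/16$. Adding the edge $12$ to $C$ therefore gains about $0.043$, while adding it to $C\cup\{34\}$ gains about $0.065$.

The second example, a version of Buhl's [4], shows that subadditivity fails for every system of sign constraints that cannot be switched to the $\mathrm{MTP}_2$ constraints.

**Example 3.7.** After switching and relabelling, such a system contains a cycle $1,\dots,m$ with constraints $K_{i,i+1}\le0$ for $i<m$ and $K_{m1}\ge0$. Let $A$ be the adjacency matrix of this cycle with the entry $m1$ replaced by $-1$. Its largest eigenvalue is $2\cos(\pi/m)$. Thus $Q=2\cos(\pi/m)I-A$ is positive semidefinite and obeys the constraints.

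For $R_{ij}=\cos\{(i-j)\pi/m\}$ we have $\operatorname{tr}(RQ)=0$. Hence $\ell(I+tQ;R)\to\infty$ as $t\to\infty$, although each single edge has a finite worth.

## 4. ML estimation under signed $\mathrm{MTP}_2$

Let $p\ge2$. For a sign matrix $D$ put $E_D=\{ij\in P:D_{ii}D_{jj}R_{ij}>0\}$. We call an edge set *balanced* if it is contained in some $E_D$. For a set of pairs with $R_e\ne0$, this means that the product of the $R_e$ around every cycle is positive.

**Lemma 4.1.** *For every sign matrix $D$, we have $\Phi(DRD)=\Phi(|R|;E_D)$.*

*Proof.* By (3.1), the ML graph of $DRD$ is contained in $E_D$, so $\Phi(DRD)=\Phi(DRD;E_D)$. The latter depends only on the entries of $DRD$ in $E_D$, and these agree with the entries of $|R|$. ∎

### 4.1. Lower bounds on the signed likelihood

From now on, $a_e$ denotes the shares given by Theorem 3.1 for the matrix $|R|$ and $E_0=P$. Then $\sum_ea_e=\Phi(|R|)$, and Lemma 4.1 gives

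$$
\sum_{e\in E_D}a_e\;\le\;\Phi(DRD)\;\le\;\Phi(|R|)\qquad\text{for all }D. \tag{4.1}
$$

The left side is the objective of a weighted signed cut problem. We can therefore apply classical arguments for maximum cuts, based on pairwise independence and on matchings.

Give the variables distinct labels $u_i\in\mathbb F_2^{q}$, where $q=\lceil\log_2p\rceil$. Let $\mathcal D_p$ consist of the sign matrices with $D_{ii}=(-1)^{\langle z,u_i\rangle}$, for $z\in\mathbb F_2^q$. This list has fewer than $2p$ members and does not depend on the data. If $z$ is uniform, then $D_{ii}D_{jj}$ is uniform on $\{\pm1\}$ for all $i\ne j$.

**Theorem 4.2.** *For every $R$ the following hold.*

*(i) If $D$ is a random sign matrix with $\mathbb E\,D_{ii}D_{jj}=0$ for all $i\neq j$, then $\mathbb E\,\Phi(DRD)\ge\Phi(|R|)/2$. In particular,*

$$
\max_{D\in\mathcal D_p}\Phi(DRD)\ge\tfrac12\,\Phi^\pm(R).
$$

*(ii) With $c_p=\lfloor p^2/4\rfloor/\binom p2$,*

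$$
c_p\,\Phi(|R|)\le\Phi^\pm(R)\le\Phi(|R|).
$$

*Signs that achieve the lower bound can be found with fewer than $2p^2$ fits under $\mathrm{MTP}_2$.*

*(iii) The equality $\Phi^\pm(R)=\Phi(|R|)$ holds if and only if the ML graph of $|R|$ is balanced.*

*Proof.* (i) If $a_e>0$, then $R_e\ne0$ by (3.1), so $e\in E_D$ with probability $1/2$. Now take expectations in (4.1).

(ii) The upper bound is part of (4.1). For the lower bound, partition $P$ into $m$ matchings, where $m=p-1$ for even $p$ and $m=p$ for odd $p$. One of these matchings, say $M$, satisfies $\sum_{e\in M}a_e\ge\Phi(|R|)/m$.

Draw $D$ from $\mathcal D_p$ with $z$ uniform. For each $ij\in M$ with $i<j$ and $R_{ij}\ne0$, replace $D_{jj}$ by $\operatorname{sgn}(R_{ij})D_{ii}$. All these pairs now belong to $E_D$. The endpoints of any other pair still take their signs from different labels, so such a pair belongs to $E_D$ with probability $1/2$ if its correlation is nonzero. By (4.1),

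$$
\mathbb E\,\Phi(DRD)\ge\Big(\frac12+\frac1{2m}\Big)\Phi(|R|)=c_p\,\Phi(|R|).
$$

There are fewer than $2p^2$ choices of $M$ and $z$.

(iii) The maximizer for $|R|$ is unique. Hence $\Phi(|R|;E_D)=\Phi(|R|)$ exactly when the ML graph of $|R|$ is contained in $E_D$. ∎

Part (iii) weakens the condition in [18, Proposition 5.5], which asks that all nonzero correlations form a balanced set. The shares also give a version that tolerates some imbalance. Suppose that $\Phi(|R|)>0$ and let

$$
\varepsilon=\min_D\sum_{e\notin E_D}a_e\Big/\Phi(|R|).
$$

We use the rounding method of Goemans and Williamson [8].

**Proposition 4.3.** *Let $Y$ maximize $\sum_ea_e\operatorname{sgn}(R_e)Y_e$ over positive semidefinite matrices with unit diagonal. Let $D$ carry the signs of a centred Gaussian vector with covariance $Y$. Then*

$$
\mathbb E\,\Phi(DRD)\ge(1-\sqrt\varepsilon)\,\Phi(|R|)\ge(1-\sqrt\varepsilon)\,\Phi^\pm(R).
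$$

*Proof.* For $a_e>0$ put $x_e=\{1-\operatorname{sgn}(R_e)Y_e\}/2$. Comparison with feasible matrices of rank one gives $\sum_ea_ex_e\le\varepsilon\,\Phi(|R|)$. The probability that $e\notin E_D$ is $(2/\pi)\arcsin\sqrt{x_e}\le\sqrt{x_e}$. By the Cauchy–Schwarz inequality, $\sum_ea_e\sqrt{x_e}\le\sqrt\varepsilon\,\Phi(|R|)$, and (4.1) completes the proof. ∎

### 4.2. Some negative results

The extremal examples all lie near independence, where the likelihood ratio is almost quadratic.

**Lemma 4.4.** *Let $R=I+B$, where $B$ has zero diagonal and $\max_i\sum_j|B_{ij}|\le\eta<1$. Then $R$ is positive definite and, for every $D$,*

$$
(1-\eta)\sum_{e\in E_D}B_e^2\;\le\;\Phi(DRD)\;\le\;\frac1{1-\eta^2}\sum_{e\in E_D}B_e^2 .
$$

*Proof.* The matrix $R$ is strictly diagonally dominant. The upper bound follows from Corollary 3.5 and $\varphi(r)\le r^2/(1-r^2)$.

For the lower bound, let $B^+$ be the entrywise positive part of $DBD$, and put $w=\sum_{e\in E_D}B_e^2$ and $s=1-\eta$. The matrix $K=I-sB^+$ is an M-matrix, and $\operatorname{tr}(DRDK)=p-2sw$. The eigenvalues of $sB^+$ lie in $[-\eta,\eta]$, their sum is zero, and the sum of their squares is $2s^2w$. On this interval,

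$$
\log(1-x)\ge-x-\frac{x^2}{2(1-\eta)} .
$$

Hence $\log\det K\ge-sw$, and $p+\ell(K;DRD)\ge sw$. ∎

**Proposition 4.5.** *The constant $c_p$ in Theorem 4.2 is best possible for every $p$. Moreover, a list of $L$ sign matrices that does not depend on the data cannot guarantee a fraction of $\Phi^\pm(R)$ larger than*

$$
\frac12+\frac{\log(4L)}{p-1}.
$$

*Proof.* Let all off-diagonal entries of $R$ equal $-\kappa$. The sets $E_D$ are then the cuts of the complete graph. Lemma 4.4, applied to $R$ and to $|R|$, shows that $\Phi^\pm(R)/\Phi(|R|)\to c_p$ as $\kappa\downarrow0$.

Next fix a list of $L$ sign matrices. By Hoeffding's inequality and a union bound, there is $y\in\{\pm1\}^p$ such that $(\sum_iD_{ii}y_i)^2\le2p\log(4L)$ for every $D$ in the list. For $R=I+\kappa(yy^\top-I)$ the whole of $P$ is balanced, whereas

$$
|E_D|=\frac12\binom p2+\frac14\Big\{\Big(\sum_iD_{ii}y_i\Big)^2-p\Big\}.
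$$

Let $\kappa\downarrow0$ and apply Lemma 4.4 again. ∎

So a fixed list must be exponentially long to improve on $1/2$ by a constant.

We turn to the heuristic of [18]. It takes a maximum weight spanning forest $T$ of $|R|$, with no edges of weight zero, and a sign matrix $D^*$ such that $T\subseteq E_{D^*}$. In the worst case, this is much poorer than choosing the signs at random.

**Proposition 4.6.** *For every $R$, we have $\Phi(D^*RD^*)\ge(2/p)\,\Phi^\pm(R)$. For odd $p\ge3$, the factor $2/p$ cannot be replaced by any number larger than $4/(p+1)$.*

*Proof.* Since $\varphi$ is increasing on $[0,1)$, the forest $T$ also has maximum weight for the weights $\varphi(R_e)$. The $p$ spanning stars cover each pair twice. Corollary 3.5 therefore gives

$$
\Phi(D^*RD^*)\ge\sum_{e\in T}\varphi(R_e)\ge\frac2p\sum_{e\in P}\varphi(R_e)\ge\frac2p\,\Phi(|R|)\ge\frac2p\,\Phi^\pm(R).
$$

For the second claim, let $p=2m+1$ and split $V\setminus\{1\}$ into sets $U$ and $W$ of size $m$. For $i\in U$ and $j\in W$ put

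$$
R_{ij}=\kappa,\qquad R_{1i}=\kappa+\kappa^2,\qquad R_{1j}=-(\kappa+\kappa^2),
$$

and let the remaining correlations vanish. Then $T$ is the star at $1$, the heuristic switches $W$, and $E_{D^*}$ consists of the $2m$ edges of the star. Without any switching, $|E_I|=m^2+m$. By Lemma 4.4, as $\kappa\downarrow0$,

$$
\frac{\Phi(D^*RD^*)}{\Phi^\pm(R)}\le\frac{\Phi(D^*RD^*)}{\Phi(R)}\longrightarrow\frac{2m}{m^2+m}=\frac4{p+1}.\qquad∎
$$

In this example the correlations become balanced when one variable is removed. Proposition 3.4 and Lemma 4.4 give $\varepsilon=O(1/p)$ for small $\kappa$. The method of Proposition 4.3 thus attains a fraction $1-O(p^{-1/2})$ of the optimum in expectation.

Finally, a constant loss is unavoidable for efficient methods.

**Theorem 4.7.** *Let $\alpha>11/12$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm returns, for every rational positive definite correlation matrix $R$, a sign matrix $D$ with $\Phi(DRD)\ge\alpha\,\Phi^\pm(R)$. Under the unique games conjecture, the same holds for every $\alpha>0.8786$.*

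*Proof.* Consider a system of equations $D_{ii}D_{jj}=s_{ij}\in\{\pm1\}$ with rational weights $w_{ij}\ge0$. Let $v(D)$ be the total weight of the satisfied equations. Håstad [10] proved that it is NP-hard to approximate $\max_Dv(D)$ within any factor larger than $11/12$. Under the unique games conjecture, this extends to every factor larger than the Goemans–Williamson constant $0.87856\ldots$ [16].

We may assume that each pair carries at most one equation. Indeed, identical equations can be merged, and cancelling opposite equations subtracts a nonnegative constant from $v$. An approximate solution of the reduced system is therefore at least as good for the original one.

Fix a small $\delta>0$. Choose rational numbers $A_e$ with sign $s_e$ and $(1-\delta)w_e\le A_e^2\le w_e$. Choose a rational $\kappa>0$ such that $R=I+\kappa A$ satisfies the hypothesis of Lemma 4.4 with $\eta=\delta$. This takes polynomial time, and for all $D$,

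$$
(1-\delta)^2\kappa^2v(D)\le\Phi(DRD)\le\frac{\kappa^2v(D)}{1-\delta^2}.
$$

An algorithm as in the statement would thus approximate $\max_Dv(D)$ within the factor $\alpha(1-\delta)^2(1-\delta^2)$. For small $\delta$, this exceeds the relevant threshold. ∎

## 5. Discussion

We have shown that under total positivity, with the variances fixed, strengthening an interaction never weakens a correlation. It follows that a single fit bounds the likelihood of every submodel from below, and hence also the likelihood of every sign pattern. In practice one can fit $|R|$ and check whether its ML graph is balanced. If it is, the signed MLE has been found. If it is not, Theorem 4.2 and Proposition 4.3 supply candidates, and the ratio $\Phi(DRD)/\Phi(|R|)$ certifies the quality of each.

Our constants are sharp for the comparison with $\Phi(|R|)$ and, asymptotically, for short lists fixed in advance. We have not determined the best fraction of $\Phi^\pm(R)$ attainable in polynomial time, and the gap between $1/2$ and $11/12$ remains open. By Proposition 4.5, any constant improvement on $1/2$ needs a better upper bound on the optimum than $\Phi(|R|)$.

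The results concern the likelihood attained on the observed data. They do not say when the maximizing signs agree with those of the population, which is a separate statistical question.
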